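# Joint Increasing Domain Infill Asymptotics for the Drift, Scale and Hurst Parameters of Fractional Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scalar stochastic differential equation (SDE) driven by fractional Brownian motion and observed at $n$ equally spaced times in $[0,T]$, with $T\to\infty$. The drift multiplier $\beta$, the scale $\sigma$ and the Hurst parameter $H\in(0,1)$ are unknown. The drift may be nonlinear and time dependent, and ergodicity is not assumed. Maitra and Bhattacharya (2020) stated strong consistency of a maximum likelihood estimator (MLE) of $(\beta,H)$ when $n/T^2\to\infty$ and two functionals of the path converge. They left the limit law of the estimator of $H$ open. For an Euler likelihood we prove strong consistency whenever $n/T\to\infty$. No information condition is needed for $(\sigma,H)$, and a lower bound on a time average suffices for $\beta$. When $n/T^2\to\infty$, the estimator of $H$ is asymptotically normal, the estimator of $\beta$ matches the continuous-record MLE with known $(\sigma,H)$, and the joint posterior is asymptotically normal. We also obtain asymptotic efficiency and a necessary and sufficient condition for consistent estimation of $\beta$. For no exponent below $2$ can the continuous-record rate be attained in all these models.

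## 1. Introduction

Fractional SDEs are used when data show long memory or roughness that a Wiener process cannot reproduce. In applications the Hurst parameter is unknown and the path is recorded at finitely many times. Both facts obstruct likelihood theory. Laws with different Hurst parameters are mutually singular, and the sampled process is neither Markov nor, in general, Gaussian.

Maitra and Bhattacharya (2020), henceforth MB, proposed letting the horizon $T$ grow while the mesh $T/n$ shrinks. Their main theorem asserts strong consistency for $(\beta,H)$ when $n/T^2\to\infty$, provided that a weighted average of the ratio of drift to diffusion coefficient converges along the path, together with its derivative. They reach $n/T\to\infty$ only when this ratio is essentially constant or piecewise constant. Their normal limits, classical and Bayesian, concern $\beta$ alone.

Our aim is to obtain strong consistency under $n/T\to\infty$ without these convergence conditions, and to supply the missing joint limit theory, for every $H\in(0,1)$. The main tool is a bound of order $T^2/n$ for the squared Cameron–Martin norm of the Euler remainder, which needs only Lipschitz coefficients. It lets us transfer probability estimates from the Euler model to the SDE without knowing the long-run behaviour of the solution.

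Section 2 describes the model, Section 3 discusses earlier work, and Section 4 defines the likelihood. Strong consistency is treated in Section 5, and asymptotic normality and efficiency in Section 6. Section 7 contains two impossibility results, Section 8 the Bayesian theory, and Section 9 concluding remarks. Proofs are in the supplement, whose sections carry the prefix "S-".

## 2. Overview of the fractional SDE

Consider
$$dX_t=\beta B(t,X_t)\,dt+\sigma C(t,X_t)\,dW^H_t,\qquad X_0=x_0, \tag{2.1}$$
where $B$ and $C>0$ are known. The parameter $\theta=(\beta,\sigma,H)$ lies in $\Theta=\mathfrak B\times\mathfrak S\times[\eta,1-\eta]$. Here $0<\eta<1/2$, $\mathfrak B$ is a nondegenerate compact interval, and $\mathfrak S\subset(0,\infty)$ is a compact interval. The case of known scale, considered by MB, is $\mathfrak S=\{1\}$. The true value is $\theta_0$, and $P$ denotes probability under it.

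We read (2.1) pathwise, with the ordinary chain rule. Precisely, suppose that $F(t,x)=\int_{x_0}^x du/C(t,u)$ is continuously differentiable and that each $F(t,\cdot)$ maps the state interval onto $\mathbb R$. Then (2.1) means that the Lamperti transform $Y_t=F(t,X_t)$ solves
$$dY_t=\{a(t,Y_t)+\beta b(t,Y_t)\}\,dt+\sigma\,dW_t^H,\qquad Y_0=0, \tag{2.2}$$
where $a=\partial_tF$ and $b=B/C$ are expressed in the variable $y=F(t,x)$. Write $\mu=a+\beta_0b$, and $\phi_t=\phi(t,Y_t)$ for any function $\phi$. We assume the following throughout.

- **(A1)** The functions $a$ and $b$ are Lipschitz on $[0,\infty)\times\mathbb R$.
- **(A2)** There is a measurable stationary process $(G_t)_{t\in\mathbb R}$, with all moments finite, such that $|\mu_t|\le G_t$ for $t\ge0$.

Assumption (A2) excludes explosive growth. It holds if $\mu$ is bounded, which allows transient solutions. It also holds if $y\mu(t,y)\le K-\kappa y^2$ for some $\kappa>0$. Indeed, let $O$ be the stationary solution of $dO=-O\,dt+\sigma_0dW^{H_0}$, and let $D=Y-O$. Then $(D^2)'\le-\kappa D^2+K'(1+O^2)$, so a multiple of $1+\sup_{s\le t}e^{-\kappa(t-s)/4}|O_s|$ serves as $G_t$.

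### 2.1 The continuous-record benchmark

Let $W^{H_0}_t=\int_0^tK_{H_0}(t,s)\,d\bar W_s$ be the Molchan–Golosov representation, with $\bar W$ a Brownian motion (Norros et al., 1999). Define the causal operator $\mathcal K$ and the Cameron–Martin norm by
$$\int_0^tK_{H_0}(t,s)(\mathcal Kg)_s\,ds=\int_0^tg_s\,ds,\qquad \|g\|_T^2=\int_0^T(\mathcal Kg)_s^2\,ds .$$
For the path $b=(b_t)$ put
$$M_T=\sigma_0^{-1}\int_0^T\mathcal Kb\,d\bar W,\qquad I_T=\langle M\rangle_T=\sigma_0^{-2}\|b\|_T^2,\qquad I_\infty=\lim_{T\to\infty}I_T .$$
If the whole path is observed and $(\sigma_0,H_0)$ is known, the unconstrained MLE of $\beta$ has error $M_T/I_T$.

## 3. Discussion of earlier work

For known $H$, likelihood estimation of a nonlinear drift was studied by Tudor and Viens (2007). Consistent estimators from discrete data were given by Mishura et al. (2013), Neuenkirch and Tindel (2014) and Panloup et al. (2020). Shimizu and Nakajima (2021) proved asymptotic normality of a least squares estimator, without efficiency. Local asymptotic normality (LAN) for continuously observed dissipative equations is due to Liu et al. (2019) for $H>1/2$ and to Chiba (2018) for $1/4<H<1/2$.

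For unknown $H$, efficient joint theory has been developed mainly for Gaussian models. Brouste and Fukasawa (2018) treat fractional Gaussian noise, and we use their local parametrization of $(\sigma,H)$. Takabatake (2022) allows a constant drift on a fixed horizon. Takabatake et al. (2025) and Cai et al. (2026) treat Gaussian models of Ornstein–Uhlenbeck type, and Päivärinta and Piiroinen (2016) study the posterior of $H$ for fractional Brownian motion. For nonlinear equations, Gairing et al. (2020) estimate $H$ alone by quadratic variations. Apart from MB, the closest joint result is that of Haress and Richard (2023). They obtain consistency and rates at a fixed time step, for contractive drifts, under an identifiability assumption on the invariant law. See Alonso-Martin et al. (2026) for a survey. We know of no earlier result of the generality of Theorems 1, 2 or 6.

Several of our tools are borrowed. Estimating quadrature errors by conditioning on the past is the approach of Lê (2020) and Butkovsky et al. (2021), and our telescoping is of the mixingale type (McLeish, 1975). For Wiener-driven equations, the comparison with the Euler experiment appears in Genon-Catalot and Larédo (2014). We use the filters of Istas and Lang (1997) and the method of mixtures of de la Peña et al. (2004). The form of our bound for $\beta$ is modelled on Lai and Wei (1982).

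## 4. The likelihood under increasing domain infill asymptotics

We observe $Y_{t_i}$ at $t_i=i\Delta$, $i\le n$, where $T=T_n\to\infty$ and $\Delta=T/n\to0$. Put $L=\log(1/\Delta)$ and $c_H^2=\Gamma(2H+1)\sin\pi H$. Set
$$\nu=0\ \text{ if } n\ge T^2,\qquad \nu=\Delta\ \text{ if } n<T^2 .$$
Let $\Sigma_H$ be the $n\times n$ matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(j-k)\lambda}f_H(\lambda)\,d\lambda$, where
$$f_H(\lambda)=c_H^2\,|1-e^{\mathrm i\lambda}|^2\sum_{k\in\mathbb Z}\frac{\{\nu^2\Delta^2+(\lambda+2\pi k)^2\}^{1/2-H}}{(\lambda+2\pi k)^2}. \tag{4.1}$$
The Euler residuals and the log-likelihood are
$$\xi_i(\theta)=\frac{Y_{t_i}-Y_{t_{i-1}}-\Delta(a_{t_{i-1}}+\beta b_{t_{i-1}})}{\sigma\Delta^H},$$
$$\ell_n(\theta)=-n\log(\sigma\Delta^H)-\tfrac12\log\det(2\pi\Sigma_H)-\tfrac12\xi(\theta)^\top\Sigma_H^{-1}\xi(\theta). \tag{4.2}$$
Thus $e^{\ell_n(\theta)}$ is the density of a law $Q_\theta$ for the data, under which $\xi(\theta)\sim N(0,\Sigma_H)$. The data actually come from (2.2), and $P_\theta$ denotes their exact law. We write $\hat\theta$ for a measurable maximizer of (4.2) over $\Theta$, and $\hat J=-\partial_\beta^2\ell_n(\hat\theta)$.

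When $n\ge T^2$, $\Sigma_H$ is the covariance of fractional Gaussian noise, and (4.2) is the likelihood of the Euler scheme for (2.2). When $n<T^2$, the working noise is tempered fractional Brownian motion of the second kind (Sabzikar and Surgailis, 2018). Its memory is damped beyond time $1/\Delta$, which stops small discretization biases from accumulating.

MB also start from an Euler scheme, but they maximize a criterion built from an $H$-dependent transform of the continuous path. Our results concern (4.2), which uses only the sampled values.

## 5. Strong consistency of the MLE of $\theta$

Define the event
$$\mathcal E=\Big\{\liminf_{t\to\infty}\frac1t\int_0^tb_s^2\,ds>0\Big\}.$$

**Theorem 1.** Assume (A1) and (A2), and let $T\to\infty$ and $n/T\to\infty$. Fix any $\gamma\in(0,1)$ and put $x_n=\log n+T\Delta^\gamma$. The following hold almost surely.

(i) $\hat H\to H_0$ and $\hat\sigma\to\sigma_0$. Moreover,
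$$n(\hat H-H_0)^2=O(x_n),\qquad \hat J\,(\hat\beta-\beta_0)^2=O(L^2x_n).$$

(ii) $\hat\beta\to\beta_0$ on $\mathcal E$.

(iii) If $n\ge T^{2+\kappa}$ for some $\kappa>0$, then $\hat\beta\to\beta_0$ on $\{I_\infty=\infty\}$, an event that contains $\mathcal E$.

In addition, $P(\mathcal E)=1$ whenever $b$ is continuously differentiable in $y$ and $\inf(|b|+|\partial_yb|)>0$.

**Remark 1.** MB assume that $\int_0^1\{u(1-u)\}^{1/2-H}b_{tu}\,du$ and its $t$-derivative converge, uniformly in $H$, to limits $C_1$ and $C_2$. A convergent function cannot have a derivative with a nonzero limit, so $C_2=0$. Some nondegeneracy is implicit, since $B\equiv0$ satisfies both conditions. In the nondegenerate case $C_1\ne0$, the Cauchy–Schwarz inequality shows that $\mathcal E$ occurs. Theorem 1 also covers, for example, $b=y$, $\tanh y$ and $\sin(y+t)$, with no need to know whether any average converges.

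**Remark 2.** Our regularity assumptions are placed on (2.2) and are not identical to those of MB. They include MB's simulation model $B=C=1-x$, $x<1$, but not their discontinuous example (E2). We do not treat the Skorohod interpretation of (2.1).

## 6. Joint asymptotic normality and efficiency

In this section $n/T^2\to\infty$, so that $\nu=0$. Define
$$v(\theta)=\sqrt n\,\Big(\log\frac{\sigma\Delta^H}{\sigma_0\Delta^{H_0}},\ H-H_0\Big)^\top,\qquad \mathcal J=\begin{pmatrix}2&\psi_1\\ \psi_1&\psi_2/2\end{pmatrix},$$
where $\psi=\partial_H\log f_H|_{H=H_0}$ and $\psi_k=\frac1{2\pi}\int_{-\pi}^\pi\psi^k$. The matrix $\mathcal J$ is positive definite because $\psi$ is not constant.

**Theorem 2.** Assume (A1) and (A2). Let $\theta_0$ be interior to $\Theta$, and let $T\to\infty$ and $n/T^2\to\infty$.

(i) $v(\hat\theta)\Rightarrow N(0,\mathcal J^{-1})$. In particular,
$$\sqrt n\,(\hat H-H_0)\Rightarrow N\big(0,\ 2/(\psi_2-\psi_1^2)\big).$$

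(ii) On $\{I_\infty=\infty\}$, we have $\hat\beta\to\beta_0$ and $\hat J/I_T\to1$ in probability, and
$$\hat J^{1/2}(\hat\beta-\beta_0)=I_T^{-1/2}M_T+o_P(1).$$

If instead $\sigma$ is known and $(\beta_0,H_0)$ is interior, then (ii) is unchanged and $\sqrt{2n}\,L\,(\hat H-H_0)\Rightarrow N(0,1)$.

Part (i) holds even if $\beta$ cannot be estimated. The next theorem gives the joint law when the continuous-record information stabilizes.

**Theorem 3.** In the setting of Theorem 2, with $\sigma$ unknown, suppose that $I_T/r_T^2\to1$ in probability for some deterministic $r_T\to\infty$. Then
$$\big(r_T(\hat\beta-\beta_0),\,v(\hat\theta)\big)\Rightarrow N\big(0,\operatorname{diag}(1,\mathcal J^{-1})\big).$$
Suppose further that (A2) holds at all $\theta$ near $\theta_0$, with $EG_0^2$ bounded. Then the exact family $(P_\theta)$ is LAN at $\theta_0$ in the coordinates $(r_T(\beta-\beta_0),v(\theta))$, with information $\operatorname{diag}(1,\mathcal J)$. The estimator $\hat\theta$ is regular and attains Hájek's convolution bound.

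If $b$ is a nonzero constant, the hypothesis holds with $r_T$ proportional to $T^{1-H_0}$. For dissipative equations, the behaviour of $I_T$ is studied by Liu et al. (2019) and Chiba (2018).

## 7. Inconsistency under finite information, and sharpness of the exponent 2

**Theorem 4.** (i) Let $\tilde\beta_T$ be any estimator, possibly using the whole path on $[0,T]$, that is consistent at $(\beta_1,\sigma_0,H_0)$ for some $\beta_1\ne\beta_0$. Then
$$P\big(|\tilde\beta_T-\beta_0|<|\beta_1-\beta_0|/2,\ I_\infty<\infty\big)\to0 .$$

(ii) Let $B=C=e^t$ and $x_0=0$, so that $a=-y$ and $b=1$. Let $\sigma=1$ and $H<1/2$ be known. If $n^{1+2H}=o(T^2)$, then for every $w\in\mathbb R$
$$\|P_{\beta_0+w/\sqrt{I_T}}-P_{\beta_0}\|_{TV}\to0 .$$

By (i), the condition $I_\infty=\infty$ in Theorems 1(iii) and 2(ii) is necessary. By (ii), if $n\sim T^\kappa$ with $1<\kappa<2$, then for small $H$ no estimator based on the sample attains the continuous-record rate locally uniformly.

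## 8. Bayesian posterior consistency and asymptotic posterior normality

Let the prior have a bounded Lebesgue density $\pi$ on $\Theta$, continuous and positive at $\theta_0$. The posterior has density proportional to $\pi e^{\ell_n}$.

**Theorem 5.** Under the assumptions of Theorem 1, the posterior of $(\sigma,H)$ converges weakly to the point mass at $(\sigma_0,H_0)$, almost surely. In each of cases (ii) and (iii) of that theorem, the posterior of $\theta$ converges to the point mass at $\theta_0$, almost surely on the event named there.

**Theorem 6.** Under the assumptions of Theorem 2, the total variation distance between the posterior law of
$$\big(\hat J^{1/2}(\beta-\hat\beta),\ v(\theta)-v(\hat\theta)\big)$$
and $N(0,\operatorname{diag}(1,\mathcal J^{-1}))$ tends to zero in probability on $\{I_\infty=\infty\}$. If $\sigma$ is known, the same holds for $(\hat J^{1/2}(\beta-\hat\beta),\sqrt{2n}L(H-\hat H))$, with the standard bivariate normal limit.

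No stabilization of $I_T$ is required here.

## 9. Summary and future directions

The Euler likelihood, tempered when $n<T^2$, gives strongly consistent inference under any increasing domain infill design with equal spacing. When $n/T^2\to\infty$, neither discrete sampling nor ignorance of $(\sigma,H)$ costs any first-order information about $\beta$. In that regime the limit law of the Hurst estimator, asked for by MB, is normal.

We have not proved asymptotic normality when $n/T^2$ stays bounded. Theorem 4 shows that the exponent $2$ is optimal for $\beta$ over the whole range of $H$, but for a fixed $H$ a finer likelihood approximation may allow a smaller one. Explosive drifts are also left open.

---

# Supplementary Material

## S-1. Notation and standard facts

Dividing $Y$ by $\sigma_0$, we take $\sigma_0=1$. We assume $T\ge1$ and $\Delta\le1/8$. The symbol $\lesssim$ hides deterministic constants, whereas $O(\cdot)$ and $o(\cdot)$ are almost sure statements. Put $\varepsilon=T\Delta=T^2/n$ and $\underline t=\Delta\lfloor t/\Delta\rfloor$. Let $\mathbf 1_i$ be the indicator of the cell $[t_{i-1},t_i)$.

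Let $\xi=\xi(\theta_0)$, $z_i=\Delta^{1-H_0}b_{t_{i-1}}$, $\delta=\beta-\beta_0$ and $s=\log(\sigma\Delta^{H-H_0})$. For every design, let $v=\sqrt n(s,H-H_0)^\top$. Since $\xi(\theta)=e^{-s}(\xi-\delta z)$,
$$\ell_n(\theta)-\ell_n(\theta_0)=\Lambda(v)+\delta S(v)-\tfrac12\delta^2J(v). \tag{S.1}$$
Here $S(v)=e^{-2s}\xi^\top\Sigma_H^{-1}z$ and $J(v)=e^{-2s}z^\top\Sigma_H^{-1}z$, while $\Lambda(v)$ depends on the data only through $\xi$.

Let $\Sigma_{H_0}=RR^\top$ be the Cholesky factorization, and set
$$\xi^\circ=R^{-1}\xi,\qquad z^\circ=R^{-1}z,\qquad A=R^{-1}(\partial_H\Sigma_{H})|_{H_0}R^{-\top},$$
$$S=S(0)=\xi^{\circ\top}z^\circ,\qquad J=J(0)=|z^\circ|^2 .$$
Under $Q_{\theta_0}$, the $\xi_i^\circ$ are independent standard normal variables and $z^\circ$ is predictable.

Let $W$ be a two-sided Brownian motion, with $\mathcal F_t$ generated by its increments up to time $t$. Let $W^{H,\nu}$ be the process whose derivative is obtained from $\dot W$ by the Fourier multiplier
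$$\mathfrak m_\nu(\omega)=c_H(\nu+\mathrm i\omega)^{1/2-H}.$$
This multiplier and its inverse are causal. We realize $W^H$ as $W^{H,0}$, which is the Mandelbrot–Van Ness representation. The cell increments of $\Delta^{-H}W^{H,\nu}$ have covariance $\Sigma_H$. With $H=H_0$, put
$$\|g\|_*^2=\frac1{2\pi}\int|\hat g(\omega)|^2\,|\mathfrak m_\nu(\omega)|^{-2}\,d\omega .$$
When $\nu=0$ this is the Cameron–Martin norm on the whole line, so $\|g\|_T\le\|g1_{[0,T]}\|_*$.

We use the following facts about the Sobolev spaces $\mathcal H^r$, $|r|<1/2$ (Lions and Magenes, 1972; Sauter and Schwab, 2011).

- **(F1)** Indicators of intervals are uniformly bounded multipliers on $\mathcal H^r(\mathbb R)$.
- **(F2)** The spaces $\mathcal H^r(0,1)$ form a complex interpolation scale, and $\mathcal H^{-r}(0,1)$ is dual to $\mathcal H^r(0,1)$. Equivalent squared norms are $\int|\hat g|^2|\omega|^{2r}d\omega$, for the extension by zero, and $\sum_k(1+k)^{2r}g_k^2$, for the cosine coefficients $g_k$.
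- **(F3)** If $r<r'<1/2$, the $\mathcal H^r(0,1)$ distance from $g$ to the step functions on $n$ equal cells is $\lesssim n^{r-r'}\|g\|_{\mathcal H^{r'}}$.
- **(F4)** If $r>0$, then $\int|\hat g|^2|\omega|^{2r}d\omega\lesssim r\int_0^\infty x^{-1-2r}\|g(\cdot+x)-g\|_{L^2}^2\,dx$, with an absolute constant.

We also use Shneiberg's theorem (Shneiberg, 1974; Kalton and Mitrea, 1998). A linear operator that is bounded between two complex interpolation scales, and invertible at an interior point, is invertible at all nearby points.

## S-2. The covariance matrices

**Lemma S-1.** Uniformly in $H\in[\eta,1-\eta]$, the eigenvalues of $\Sigma_H$ lie between constant multiples of $n^{-1}$ and $\Delta^{-2(2H-1)_+}$, and
$$\|\Sigma_H^{-1/2}(\partial_H^k\Sigma_H)\Sigma_H^{-1/2}\|\lesssim L^k,\qquad k\le3 .$$
If $\nu=0$, then $n^{-1}\operatorname{tr}A^k\to\psi_k$ for $k=1,2$, and $\operatorname{tr}A^4\lesssim n$.

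**Proof.** By (4.1),
$$f_H\asymp(\nu\Delta+|\lambda|)^{1-2H},\qquad|\partial^k_Hf_H|\lesssim f_H\,\{1+|\log(\nu\Delta+|\lambda|)|\}^k .$$
For a unit vector $x$, the polynomial $p(\lambda)=\sum x_je^{\mathrm ij\lambda}$ satisfies $|p|^2\le n$. Hence at most a fraction $1/\pi$ of $\int|p|^2$ comes from $|\lambda|\le1/n$. Since $f_H\gtrsim1/n$ elsewhere, the lower eigenvalue bound follows.

If $\nu=\Delta$, the other two bounds follow from the pointwise ones. If $\nu=0$, then $n\le\Delta^{-2}$. Splitting at $|\lambda|=1/n$ gives $\int|p|^2f_H\lesssim n^{(2H-1)_+}$. Splitting at $|\lambda|=n^{-2/\eta}$ gives
$$\int|p|^2|\partial_H^kf_H|\lesssim L^k\int|p|^2f_H+n^{-1}\lesssim L^k\int|p|^2f_H .$$

The trace limits are classical (compare Dahlhaus, 1989), and we give a short proof. Let $f=f_{H_0}$, and let $\mathsf P$ project $L^2(f\,d\lambda/2\pi)$ onto the span of $e^{\mathrm ij\lambda}$, $1\le j\le n$. Then $A$ represents $\mathsf P\psi\mathsf P$. For a multiplier $\chi$, we have $\operatorname{tr}(\mathsf P\chi\mathsf P)=\frac n{2\pi}\int\chi\varrho_n$, where
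$$\varrho_n=n^{-1}f\,e_\lambda^*\Sigma_{H_0}^{-1}e_\lambda,\qquad e_\lambda=(e^{\mathrm ij\lambda})_j .$$
By Cauchy–Schwarz, $\Sigma_{H_0}^{-1}$ is at most the Toeplitz matrix of $1/f$. So $\varrho_n$ is at most $f$ times a Fejér mean of $1/f$. One of $f$ and $1/f$ is continuous and the other lies in some $L^q$, $q>1$. This majorant therefore tends to $1$ in $L^q$. As $\int\varrho_n=2\pi$, the sequence $\varrho_n$ tends to $1$ in $L^1$ and is bounded in $L^q$.

Consequently $n^{-1}\operatorname{tr}(\mathsf P\chi\mathsf P)\to\frac1{2\pi}\int\chi$ whenever $\chi$ lies in every $L^p$, $p<\infty$. This gives the case $k=1$. By Jensen's inequality it also gives $\operatorname{tr}A^4\le\operatorname{tr}(\mathsf P\psi^4\mathsf P)\lesssim n$.

Finally, $\operatorname{tr}(\mathsf P\psi^2\mathsf P)-\operatorname{tr}A^2=\|(1-\mathsf P)\psi\mathsf P\|^2_{HS}$. With a trigonometric polynomial in place of $\psi$, this operator has bounded rank and norm. Approximating $\psi$ in $L^2$ shows that the difference is $o(n)$. ∎

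Integrating the first derivative bound shows that $\Sigma_H$ and $\Sigma_{H_0}$ are comparable when $L|H-H_0|\le1$. Hence, for $L|v|\le\sqrt n$,
$$\big\|e^{-2s}R^\top\Sigma_H^{-1}R-(1-2s)\mathrm{Id}+(H-H_0)A\big\|\lesssim L^2|v|^2/n,\qquad\|A\|\lesssim L. \tag{S.2}$$

## S-3. The discretization error

In this section and the next, $H=H_0$. Write $W^H_{\tau+x}-W^H_\tau=W^-_\tau(x)+W^+_\tau(x)$, where $W_\tau^-$ is $\mathcal F_\tau$-measurable and $W^+_\tau(x)$ is a constant times $\int_\tau^{\tau+x}(\tau+x-y)^{H-1/2}dW_y$. The process $W_\tau^+$ is $H$-self-similar and independent of $\mathcal F_\tau$.

For $\rho\in\mathbb D=\{1,\frac12,\frac14,\dots\}$ define
$$\Psi_t^\rho=1+G_t+G_{t-\rho}+\rho^{-H}\sup_{|x|\le\rho}|W^H_{t+x}-W^H_t|+\rho^{-H}\sup_{0<x\le\rho}\big\{|W^-_{t-\rho}(x)|+x|\dot W^-_{t-\rho}(x)|\big\},$$
and put $V_\rho=\int_0^T(\Psi_t^\rho)^2dt$.

Each summand of $\Psi^\rho$ is stationary, with moments bounded uniformly in $\rho$. For the last one, the supremum is at most $\rho|\dot W^-(\rho)|+\int_0^\rho(2|\dot W^-|+x|\ddot W^-|)\,dx$, and the two derivatives have standard deviations $\lesssim x^{H-1}$ and $\lesssim x^{H-2}$.

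By the maximal ergodic inequality, applied to each summand, $P(\sup_TV_\rho/T>\rho^{\gamma-1})\lesssim\rho^{1-\gamma}$. This is summable over $\mathbb D$. Thus, for all $p<\infty$ and $\gamma<1$,
$$\|V_\rho\|_{L^p(P)}\lesssim T,\qquad V_\rho=O(T\rho^{\gamma-1})\quad\text{uniformly in }\rho\in\mathbb D. \tag{S.3}$$

Let $\phi$ be Lipschitz. Gronwall's inequality, applied forwards and backwards from $t$, gives
$$|\phi_{t'}-\phi_t|\lesssim\rho^H\Psi_t^\rho\qquad(t,t'\ge0,\ |t-t'|\le\rho). \tag{S.4}$$
Let $\rho_0\in\mathbb D\cap[2\Delta,4\Delta)$, and let $o_i$ be the oscillation of $\phi_t$ on the $i$th cell. Averaging (S.4) over cells, and over unit intervals, yields
$$\sum_io_i^2\lesssim\Delta^{2H-1}V_{\rho_0},\qquad\sup_{t\le T}|\phi_t|=O(T). \tag{S.5}$$
Put $e(t)=(\phi_t-\phi_{\underline t})1_{[0,T)}(t)$.

**Lemma S-2.** If $\rho\in\mathbb D$ and $\rho_0\le\rho\le t<T$, then $|E(e(t)\mid\mathcal F_{t-\rho})|\lesssim\Delta\rho^{H-1}\Psi_t^\rho$.

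**Proof.** We couple $Y_t$ and $Y_{\underline t}$ by dilating time. Let $\tau=t-\rho$ and $\bar\vartheta=\rho/(\underline t-\tau)$, so that $0\le\bar\vartheta-1\le2\Delta/\rho\le1$. For $\vartheta\in\{1,\bar\vartheta\}$ and $0\le x\le\underline t-\tau$, let $Y^\vartheta$ solve
$$Y^\vartheta(x)=Y_\tau+\vartheta\int_0^x\mu(\tau+\vartheta y,Y^\vartheta(y))\,dy+W^-_\tau(\vartheta x)+\vartheta^HW_\tau^+(x).$$
At $x=\underline t-\tau$ we have $Y^1(x)=Y_{\underline t}$. By self-similarity, $Y^{\bar\vartheta}(x)$ has the same conditional law as $Y_t$ given $\mathcal F_\tau$.

Subtract the two equations, and use
$$|W^-_\tau(\bar\vartheta x)-W^-_\tau(x)|\le(\bar\vartheta-1)\sup_{y\le\rho}y|\dot W_\tau^-(y)|.$$
Gronwall's inequality gives
$$\sup|Y^{\bar\vartheta}-Y^1|\lesssim(\bar\vartheta-1)\Big[\rho(1+|\mu_\tau|)+\sup_{x\le\rho}\big\{|W^-_\tau|+x|\dot W^-_\tau|+|W^+_\tau|\big\}\Big].$$
Now take conditional expectations, using $E\sup_{x\le\rho}|W_\tau^+|\lesssim\rho^H$ and the Lipschitz property of $\phi$. ∎

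**Lemma S-3.** We have $E\|e\|_*^2\lesssim\varepsilon$, and $\|e\|_*^2=O(T\Delta^\gamma)$ for every $\gamma\in(0,1)$.

**Proof.** *Case $H\ge1/2$.* By (S.5), $\int e^2\lesssim\Delta^{2H}V_{\rho_0}$, which settles $H=1/2$. For $x<\Delta$ let $\rho(x)\in\mathbb D\cap[x,2x)$. Separating the $t$ for which $(t,t+x]$ contains a grid point, we get
$$\|e(\cdot+x)-e\|_{L^2}^2\lesssim x^{2H}V_{\rho(x)}+x\Delta^{2H-1}V_{\rho_0}.$$
For $x\ge\Delta$ the left side is at most $4\int e^2$. Since $|\mathfrak m_\nu|^{-2}\lesssim1+|\omega|^{2H-1}$, (F4) gives
$$\|e\|_*^2\lesssim\Delta V_{\rho_0}+\int_0^\Delta V_{\rho(x)}\,dx .$$
Both claims now follow from (S.3).

*Case $H<1/2$.* Here $\|g\|_*^2=\iint k(t-t')g(t)g(t')\,dt\,dt'$, where $c_H^2k$ is the autocorrelation of $t_+^{-1/2-H}e^{-\nu t}/\Gamma(\frac12-H)$. Therefore
$$0\le k(t)\lesssim(1-2H)|t|^{-2H},\qquad\int_{-T}^Tk\lesssim\Delta^{2H-1}. \tag{S.6}$$
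For the second bound, use $\int k=c_H^{-2}\nu^{2H-1}$ if $\nu=\Delta$, and $T\le1/\Delta$ if $\nu=0$.

For dyadic $\rho\in[\rho_0,1]$ let $e_\rho(t)=1_{\{t\ge\rho\}}E(e(t)\mid\mathcal F_{t-\rho})$. Set $e_{\rho_0/2}=e$ and $d_\rho=e_{\rho/2}-e_\rho$. Then $e=e_1+\sum_\rho d_\rho$. By Lemma S-2, and by (S.4) when $\rho=\rho_0$,
$$|d_\rho(t)|\lesssim\Delta\rho^{H-1}(\Psi_t^\rho+\Psi_t^{\rho/2}).$$
Lemma S-2 and (S.6) also give $\|e_1\|_*^2\lesssim\Delta^{1+2H}V_1$.

Split $d_\rho$ into its restrictions to $[0,\rho)$ and $[\rho,T)$. Young's inequality on the region $|t-t'|\le\rho$ gives
$$\|d_\rho\|_*^2\le K\frac{\Delta^2}{\rho}(V_\rho+V_{\rho/2})+4N_\rho,\qquad N_\rho=\iint_{\rho\le t'<t-\rho}k(t-t')d_\rho(t')d_\rho(t)\,dt'dt. \tag{S.7}$$
For $t\ge\rho$, the variable $d_\rho(t)$ is $\mathcal F_t$-measurable and centred given $\mathcal F_{t-\rho}$. Hence $EN_\rho=0$.

Any process $g$ with these two properties satisfies, for $p\ge2$,
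$$\Big\|\int g\Big\|_{L^p(P)}^2\lesssim\rho\int\|g_t\|_{L^p(P)}^2\,dt .$$
To see this, write $\int g=\int_0^\rho\sum_jg_{x+j\rho}\,dx$ and apply Burkholder's inequality to each sum. Apply the bound to the inner and then the outer integral in $N_\rho$. Since $\int_\rho^Tk^2\lesssim\rho^{-2H}T^{1-2H}$,
$$\|N_\rho\|_{L^p(P)}\lesssim\rho\,(\Delta\rho^{H-1})^2\,T^{1/2}\rho^{-H}T^{1/2-H}=\varepsilon\,n^{-H}(\Delta/\rho)^{1-H}.$$
There are $O(\log n)$ values of $\rho$. Taking $p$ large, the Borel–Cantelli lemma shows that eventually $|N_\rho|\le\varepsilon(\Delta/\rho)^{1-H}$ for all of them.

By (S.3) and (S.7), $E\|d_\rho\|_*^2\lesssim\varepsilon\Delta/\rho$ and $\|d_\rho\|_*^2=O(T\Delta^\gamma(\Delta/\rho)^{1-H})$, uniformly in $\rho$. The square roots form geometric series, and both claims follow. ∎

## S-4. From the Euler law to the true law

Let $u$ be progressively measurable and vanish outside $[0,T]$. Put $U=\int u^2$ and $\widetilde W=W+\int_0^\cdot u$. For measurable $E$ and $x>0$,
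$$P(\widetilde W\in E,\ U\le x)\le e^{x/2}P(W\in E)^{1/2}. \tag{S.8}$$
Indeed, stop $u$ when $\int u^2$ reaches $x$. Girsanov's theorem gives a measure $Q$ under which the shifted process is Brownian, and $E_Q(dP/dQ)^2\le e^x$. Now apply Cauchy–Schwarz. We also use Föllmer's (1985) bound: the relative entropy of the law of $\widetilde W$ with respect to that of $W$ is at most $EU/2$.

**Lemma S-4.** One can choose $u$ so that $\Delta^H\xi$ is the vector of cell increments of $W^{H,\nu}$ built from $\widetilde W$ instead of $W$. Moreover $EU\lesssim\varepsilon$, and $U=O(T\Delta^\gamma)$ for every $\gamma\in(0,1)$.

**Proof.** Take $\phi=\mu$ in the definition of $e$. Let $q$ be the derivative of $W^H-W^{H,\nu}$. It is an adapted stationary Gaussian process with spectral density $|\mathfrak m_0-\mathfrak m_\nu|^2/2\pi$. By (2.2), $\Delta^H\xi$ consists of the increments of $W^{H,\nu}+\int h$, where $h=e+q1_{[0,T]}$.

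Apply the multiplier $1/\mathfrak m_\nu$ to $h$, and let $u$ be the restriction of the result to $[0,T]$. By causality, $u$ is adapted and has the required property, and $U\le\|h\|_*^2$. In view of Lemma S-3, it remains to bound $\|q1_{[0,T]}\|_*$ when $\nu=\Delta$. In that case $\varepsilon>1$.

By scaling, this norm has the law of a constant times $\|q^1 1_{[0,\varepsilon]}\|_{\mathcal H^{H-1/2}(\mathbb R)}$, where $q^1$ corresponds to $\nu=1$. The spectral density of $q^1$ is $\lesssim|\omega|^{-1-2H}$ for $|\omega|\ge1$, and $\lesssim1+|\omega|^{1-2H}$ for $|\omega|\le1$. The mean square of the norm is therefore $\lesssim\varepsilon$. For $H\le1/2$ this follows by comparison with the $L^2$ norm. For $H>1/2$ it follows from (F4) and $E|q^1_{t+x}-q^1_t|^2\lesssim\min(1,x^{2H})$.

The largest variance of a unit linear functional of $q^11_{[0,\varepsilon]}$ is $\lesssim\varepsilon^{(2H-1)_+}$. For $H\le1/2$ this holds because the spectral density is bounded. For $H>1/2$, (F1) shows that such a functional is $\int gq^1$, with $g$ supported in $[0,\varepsilon]$ and $\|g\|_{\mathcal H^{1/2-H}}\lesssim1$. By duality, $|\hat g(\omega)|^2\lesssim\varepsilon$ for $|\omega|\le1$. Splitting the spectral integral at $|\omega|=1/\varepsilon$ gives the bound.

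Gaussian concentration now yields
$$\|q1_{[0,T]}\|_*^2=O(\varepsilon+\varepsilon^{(2H-1)_+}\log n).$$
If $\Delta\le n^{-1/4}$, then $\varepsilon\log n\lesssim T\Delta^\gamma$. Otherwise $\varepsilon>\sqrt n$, and the right side is $O(\varepsilon)$. ∎

Through the Euler recursion, the data are a function of $\widetilde W$, and the same function of $W$ has law $Q_{\theta_0}$. This has two consequences. First, Föllmer's bound and Pinsker's inequality give
$$\|P_{\theta_0}-Q_{\theta_0}\|_{TV}\lesssim T/\sqrt n. \tag{S.9}$$
The constants in the expectation bounds above, and hence in (S.9), depend only on $\Theta$, the Lipschitz constants and $EG_0^2$.

Second, for any functionals $F_n\ge0$ and any constant $K$,
$$P(F_n(W)>x)\le n^Ke^{-x}\ \text{ for all } x\ge x_n\quad\Longrightarrow\quad F_n(\widetilde W)=O(x_n). \tag{S.10}$$
Indeed, (S.8) gives $P(F_n(\widetilde W)>(K+j+4)x_n,\ U\le jx_n)\le n^{-2}$ for every integer $j\ge1$, and $U=O(x_n)$.

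## S-5. Localization of the scale and Hurst parameters

By (S.5), applied to $y$, $a$ and $b$, and by Lemma S-1, there is a deterministic $K_0$ such that
$$\sup_\Theta|\nabla\ell_n|=O(n^{K_0}),\qquad J=O(n^4). \tag{S.11}$$

**Lemma S-5.** For each $K>0$, we have $\sup\{|v|^2:\ell_n(\theta)\ge\ell_n(\theta_0)-K\log n\}=O(x_n)$.

**Proof.** By (S.11), it suffices to treat the points of a deterministic net of polynomial size that contains $\theta_0$, with $K$ replaced by $K+1$. For $i\le n-3$ let
$$(D_1x)_i=x_{i+1}-x_i,\qquad(D_2x)_i=x_{i+3}+x_{i+2}-x_{i+1}-x_i .$$
For fractional Gaussian noise these have standard deviations $\varsigma_1(H)=(4-4^H)^{1/2}$ and $\varsigma_2(H)=2^H\varsigma_1(H)$. Both filters vanish at frequency zero. By (4.1), the filtered spectral densities are therefore uniformly bounded, and tempering changes the variances by $\lesssim\Delta^4$.

Since $x_n\ge n\Delta^2$, Gaussian concentration gives a constant $K_1$ such that the event
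$$E_\theta(x)=\Big\{\max_{k=1,2}\big(|D_k\xi(\theta)|-\sqrt n\,\varsigma_k(H)\big)^2>K_1x\Big\}$$
satisfies $Q_\theta(E_\theta(x))\le e^{-x}$ for all $\theta$ and all $x\ge x_n$. Because $e^{\ell_n(\theta)}$ is the density of $Q_\theta$,
$$Q_{\theta_0}\big(E_\theta(x),\ \ell_n(\theta)\ge\ell_n(\theta_0)-(K+1)\log n\big)\le n^{K+1}e^{-x}.$$
A union bound and (S.10) show that, uniformly over net points in the level set, including $\theta_0$,
$$|D_k\xi(\theta)|=\sqrt n\,\varsigma_k(H)+O(\sqrt{x_n}).$$

Now $e^sD_k\xi(\theta)=D_k\xi-\delta D_kz$. Here $\delta$ is bounded, and $|D_kz|^2\lesssim\Delta V_{\rho_0}=O(x_n)$ by (S.5). Since $x_n=o(n)$, taking logarithms gives
$$s+\log\varsigma_k(H)-\log\varsigma_k(H_0)=O(\sqrt{x_n/n}),\qquad k=1,2 .$$
The difference of the two left sides is $(H-H_0)\log2$. This bounds $H-H_0$, and then $s$. ∎

## S-6. Comparison with the continuous record

In this section $n\ge T^2$, so $\nu=0$ and $1/n\le\varepsilon\le1$. Write $I=I_T$.

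Call a random sequence *moderate* if it is bounded in probability and is $O(n^{1-\gamma})$ for every $\gamma<1$. The letter $Z$ denotes moderate sequences, which may change from line to line. The following are moderate:

- sequences bounded in every $L^p(P)$;
- $\|e\|_*^2/\varepsilon$ and $U/\varepsilon$, by Lemmas S-3 and S-4;
- $F_n(\widetilde W)$, whenever $F_n(W)$ has uniformly Gaussian tails, by (S.8) and (S.10).

**Lemma S-6.** There is $c\in(0,1/160]$ such that, uniformly in $|v|\le n^{1/10}$,
$$|\sqrt J-\sqrt I|\le Z\varepsilon^c(1+I)^{1/2-c},\qquad|S-M_T|\le Z\varepsilon^c(1+I)^{1/2}, \tag{S.12}$$
$$|S(v)-S|\le Z\varepsilon^c|v|(1+I)^{1/2-c},\qquad|J(v)-J|\lesssim n^{-1/3}J. \tag{S.13}$$

**Proof.** *Step 1: sampling loses little of a slowly varying drift.* Let $\Pi$ be the $\|\cdot\|_T$-orthogonal projection whose kernel consists of the $g$ with $\int g\mathbf 1_i=0$ for all $i$. With $z_i(g)=\Delta^{-H_0}\int g\mathbf 1_i$, we have $\|\Pi g\|_T=|R^{-1}z(g)|$. In particular $\sqrt J=\|\Pi\underline b\|_T$, where $\underline b_t=b_{\underline t}$.

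For $1\le m\le n$, let $\mathcal V_m$ be the span of $\cos(\pi kt/T)$, $0\le k\le n/m$. We claim that, for some $r\in(0,1/8]$,
$$\|g-\Pi g\|_T\lesssim m^{-r}\|g\|_T,\qquad g\in\mathcal V_m. \tag{S.14}$$
By self-similarity we may take $T=1$. Let $\alpha=H_0-1/2$. The covariance operator $\mathcal C$ of $\dot W^{H_0}$ on $(0,1)$ has symbol proportional to $|\omega|^{-2\alpha}$. By (F2), it is bounded from $\mathcal H^{r-\alpha}$ to $\mathcal H^{r+\alpha}$ for $|r|<1/2-|\alpha|$, and it is coercive at $r=0$. By Shneiberg's theorem, it is invertible for all small $r>0$.

We have $\|g\|_1^2=\langle\mathcal C^{-1}g,g\rangle\asymp\|g\|^2_{\mathcal H^\alpha}$, and the range of $\Pi$ is the image under $\mathcal C$ of the step functions. Hence (F3) and (F2) give
$$\|g-\Pi g\|_1\lesssim n^{-r}\|\mathcal C^{-1}g\|_{\mathcal H^{r-\alpha}}\lesssim n^{-r}\|g\|_{\mathcal H^{r+\alpha}}\lesssim m^{-r}\|g\|_{\mathcal H^\alpha},$$
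which is (S.14).

*Step 2: the path $b$ varies slowly.* Let $\mathsf b_k$ be the coefficients of $b$ in the orthonormal cosine basis of $L^2(0,T)$, and let $b^m\in\mathcal V_m$ be the partial sum. By (F2) and scaling, $\|b\|_T^2\asymp\sum_k\{(1+k)/T\}^{2\alpha}\mathsf b_k^2$. In particular $\|b^m\|_T\lesssim\sqrt I$.

Apply Parseval's identity to the increments of the even periodic extension of $b$, and average over shifts in $[0,\rho]$. With (S.4), this gives $\sum_{k>T/\rho}\mathsf b_k^2\lesssim\rho^{2H_0}V_\rho$. Summing over dyadic blocks of $k$, for $m\le1/\Delta$,
$$\|b-b^m\|_T^2\lesssim\sum_{\rho\in\mathbb D,\ \rho<2m\Delta}\rho V_\rho .$$
By (S.3), the right side has $L^p(P)$ norm $\lesssim m\varepsilon$. So the sum of $\|b-b^m\|_T/(m\sqrt\varepsilon)$ over powers of two $m\le1/\Delta$ is moderate. Also $\|b-\underline b\|_T\le Z\sqrt\varepsilon$ by Lemma S-3. Together with (S.14), this shows that, simultaneously for all such $m$,
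$$\|\underline b-b^m\|_T\le Zm\sqrt\varepsilon,\qquad\|\underline b-\Pi\underline b\|_T+|\sqrt J-\sqrt I|\le Z\,\omega_m, \tag{S.15}$$
where $\omega_m=m\sqrt\varepsilon+m^{-r}\sqrt I$.

*Step 3: the cross terms.* The vector $R^{-1}z(b^m)$ has norm $\lesssim\sqrt I$ and is within $Zm\sqrt\varepsilon$ of $z^\circ$. It lies in a deterministic subspace of dimension at most $2n/m$, with orthogonal projection $\mathsf P_m$ say. By Lemma S-1,
$$\operatorname{tr}(\mathsf P_mA^2)\le(2n/m)^{1/2}(\operatorname{tr}A^4)^{1/2}\lesssim nm^{-1/2}.$$
Thus $n^{-1/2}|A\xi^\circ|$ and $n^{-1/2}\sum_mm^{1/8}|\mathsf P_mA\xi^\circ|$ have uniformly Gaussian tails under $Q_{\theta_0}$, and so are moderate. The same holds with the identity in place of $A$. Therefore
$$|\xi^{\circ\top}z^\circ|+|\xi^{\circ\top}Az^\circ|\le Z\sqrt n\,\omega_m. \tag{S.16}$$

*Step 4: choice of $m$.* By scaling, $\|\Delta^{H_0-1}\mathbf 1_i\|_*$ is a constant. Hence $\|\underline b\|_T\lesssim\sum|z_i|=O(n^2)$, and $(1+I)/\varepsilon=O(n^5)$. Take $m$ to be a power of two comparable to $\{(1+I)/\varepsilon\}^{1/20}$. Eventually $m\le\sqrt n\le1/\Delta$, and with $c=r/20$,
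$$\omega_m\lesssim\varepsilon^c(1+I)^{1/2-c}.$$
This proves the first part of (S.12).

The bound on $J(v)$ follows from (S.2). By (S.2) and (S.16),
$$|S(v)-S|\le Z|v|\big(\omega_m+L^2n^{-2/5}\sqrt J\big).$$
Since $J\le Z(1+I)$ and $\{(1+I)/\varepsilon\}^c=O(n^{1/32})$, this proves (S.13).

*Step 5: the score.* Let $\zeta_i=\int_0^T\mathcal K(\Delta^{H_0-1}\mathbf 1_i)\,d\bar W$. The integrand vanishes before $t_{i-1}$, and $z_i$ is known at that time. Hence $z^\top\zeta=\int_0^T\mathcal K\underline b\,d\bar W$. So $M_T-z^\top\zeta$ is the terminal value of a continuous martingale with bracket $\|b-\underline b\|_T^2\le Z\varepsilon$. The exponential martingale inequality gives
$$|M_T-z^\top\zeta|\le Z\sqrt\varepsilon .$$

Each $\zeta_i$ is a Wiener integral of $W$. Let $\tilde\zeta_i$ be the same integral of $\widetilde W$. By the Wiener isometry and Cauchy–Schwarz,
$$|z^\top(\tilde\zeta-\zeta)|\le\|\underline b\|_T\sqrt U\le Z\sqrt{\varepsilon(1+I)} .$$

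Suppose for the moment that $\widetilde W$ is given Wiener measure. Then $(\xi,\tilde\zeta)$ is Gaussian, $\operatorname{Cov}(\tilde\zeta_i,\xi_j)=1_{\{i=j\}}$, and $z$ is a function of $\xi$. Conditionally on $\xi$, the variable $z^\top\tilde\zeta$ is therefore normal, with mean $S$ and variance $\|\underline b\|_T^2-J=\|\underline b-\Pi\underline b\|_T^2$. Returning to $P$, it follows that
$$|z^\top\tilde\zeta-S|\le Z\|\underline b-\Pi\underline b\|_T .$$
The last three displays and (S.15) give the second part of (S.12). ∎

## S-7. Proof of Theorem 1

*(i)* Lemma S-5 gives $|v(\hat\theta)|^2=O(x_n)$. Since $L^2x_n/n\to0$, both $\hat H$ and $\hat\sigma$ are strongly consistent.

Under $Q_{\theta_0}$ we have $E\exp(\lambda S-\lambda^2J/2)=1$ for every real $\lambda$. Integrating over a standard normal $\lambda$ gives
$$E\Big[(1+J)^{-1/2}\exp\frac{S^2}{2(1+J)}\Big]=1 .$$
By (S.10) and (S.11), $S^2=O((1+J)x_n)$ under $P$. Gaussian concentration and (S.10) also give $|\xi^\circ|^2=O(n)$. Hence (S.2) shows that, uniformly on any set where $|v|^2=O(x_n)$,
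$$J(v)=J\,(1+o(1)),\qquad S(v)^2=O\big((1+J)L^2x_n\big). \tag{S.17}$$
Comparing $\hat\theta$ with $(\beta_0,\hat\sigma,\hat H)$ in (S.1) gives
$$\hat J\,|\hat\beta-\beta_0|\le2|S(v(\hat\theta))|. \tag{S.18}$$
This proves the bound for $\hat\beta$ when $J\ge1$. When $J<1$, the bound follows from the compactness of $\mathfrak B$.

By (S.18), parts (ii) and (iii) will follow if, uniformly on such sets and for a suitable $\gamma$,
$$J(v)\to\infty\quad\text{and}\quad S(v)/J(v)\to0. \tag{S.19}$$

*(iii)* Here $\varepsilon\le n^{-\kappa/(2+\kappa)}$, so $Z\varepsilon^c\to0$ polynomially fast. Also $x_n\lesssim n^{1-\gamma}$. For $\gamma$ close to $1$, Lemma S-6 gives
$$J(v)=I_T+o(1+I_T),\qquad S(v)=M_T+o(\sqrt{1+I_T}). \tag{S.20}$$
On $\{I_\infty=\infty\}$, the strong law for continuous martingales gives $M_T/I_T\to0$. This proves (S.19).

*(ii)* By (S.3) and (S.5), $\int_0^T(b-\underline b)^2=o(T)$. Since $|z|^2=\Delta^{1-2H_0}\int_0^T\underline b^2$, the upper eigenvalue bound of Lemma S-1 shows that, on $\mathcal E$,
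$$\liminf_n\ J\big/\big(T\Delta^{|2H_0-1|}\big)>0. \tag{S.21}$$
Choose $\gamma>|2H_0-1|$, and $\kappa>0$ with $(1+\kappa)|2H_0-1|<1$. Along the indices with $n\le T^{2+\kappa}$, (S.21) shows that $J$ grows at least like a power of $T$ and that $J/(L^2x_n)\to\infty$. So (S.17) gives (S.19) along these indices.

Next apply (S.20) and (S.21) to the auxiliary design $T=n^{1/(2+\kappa)}$. This shows that $I_\infty=\infty$ almost surely on $\mathcal E$. The proof of (iii) then covers the remaining indices.

*The last assertion.* Let $k_0=\inf(|b|+|\partial_yb|)>0$. Near any point, either $|b|$ is bounded below or $b(t,\cdot)$ is monotone with slope at least $k_0/2$ in absolute value. So there is $d>0$ such that
$$|b(t,y)|+|b(t,y')|\ge\tfrac12k_0\,g(y-y'),\qquad g(x)=\min\{|x|,(d-|x|)_+\}.$$
Since $g$ and $b$ are Lipschitz,
$$|b_t|+|b_{t+\rho}|\ge\tfrac12k_0\,g(W^{H_0}_{t+\rho}-W^{H_0}_t)-K\int_t^{t+\rho}(1+G_y)\,dy .$$
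The increments of $W^{H_0}$ are ergodic. Hence, for all $\rho\in\mathbb D$, the time average of the right side converges almost surely to $\frac12k_0Eg(W^{H_0}_\rho)-K\rho(1+\bar G)$, where $\bar G$ is finite. The first term is of exact order $\rho^{H_0}$ as $\rho\to0$, so the limit is positive for small $\rho$. By Cauchy–Schwarz, $P(\mathcal E)=1$. ∎

## S-8. Proof of Theorem 2

Put
$$N_n=\nabla\Lambda(0)=n^{-1/2}\Big(|\xi^\circ|^2-n,\ \tfrac12(\xi^{\circ\top}A\xi^\circ-\operatorname{tr}A)\Big)^\top .$$
Work first under $Q_{\theta_0}$. By Lemma S-1, the covariance of $N_n$ tends to $\mathcal J$. Diagonalizing $A$ and using $\|A\|=o(\sqrt n)$, Lindeberg's theorem gives $N_n\Rightarrow N(0,\mathcal J)$.

The Hessian $\nabla^2\Lambda(0)$ has mean $-\operatorname{Cov}N_n$, and its entries have standard deviation $\lesssim L^2/\sqrt n$. On $|v|\le n^{1/10}$, the third derivatives are $\lesssim L^3n^{-3/2}(n+|\xi^\circ|^2)$. Hence, uniformly on this ball,
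$$\Lambda(v)=v^\top N_n-\tfrac12v^\top\mathcal Jv+o_P(1)|v|^2. \tag{S.22}$$
By (S.9), these conclusions also hold under $P$.

By (S.12), $(1+J)/(1+I_T)\to1$ in probability. A time change and the law of the iterated logarithm give $M_T^2=O((1+I_T)^{1+c})$. Thus $S^2=O_P((1+J)^{1+c})$.

Let $\delta^*$ maximize $\mathsf q(\delta)=\delta S-\delta^2J/2$ over the interval $\mathfrak B-\beta_0$. It is bounded and satisfies $J|\delta^*|\le|S|$. Therefore
$$\delta^{*2}(1+J)^{1-c}=O_P(1),\qquad \mathsf q(\delta)\le\mathsf q(\delta^*)-\tfrac12J(\delta-\delta^*)^2 .$$
By (S.13) and $J=O(n^4)$, replacing $(S(v),J(v))$ by $(S,J)$ in (S.1) costs $o_P(1)\{|v|^2+\delta^2(1+J)^{1-c}\}$. Consequently, uniformly over $\beta\in\mathfrak B$ and $|v|\le n^{1/10}$,
$$\ell_n(\theta)-\ell_n(\theta_0)=\mathsf q(\delta)+v^\top N_n-\tfrac12v^\top\mathcal Jv+o_P(1)\{1+|v|^2+J(\delta-\delta^*)^2\}. \tag{S.23}$$

By Lemma S-5 with $\gamma$ close to $1$, the estimator $\hat\theta$ eventually lies in this region. Comparing it with the point $(\delta^*,\mathcal J^{-1}N_n)$ gives
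$$v(\hat\theta)=\mathcal J^{-1}N_n+o_P(1),\qquad\sqrt J\,(\hat\beta-\beta_0-\delta^*)=o_P(1). \tag{S.24}$$
This proves (i).

On $\{I_\infty=\infty\}$ we have $S/J\to0$ in probability, so $\delta^*=S/J$ outside an event of vanishing probability. By (S.12) and $M_T/\sqrt{I_T}=O(I_T^{c/2})$,
$$S/\sqrt J=M_T/\sqrt{I_T}+o_P(1).$$
Finally, $\hat J/J=1+O(n^{-1/3})$ and $I_T^{c/2}=O(n^{2c})$, so $J$ may be replaced by $\hat J$. This proves (ii).

If $\sigma$ is known, then $v=w(-1,1/L)^\top$ with $w=\sqrt nL(H-H_0)$. The terms in $v$ in (S.23) become $-wN_{n,1}-w^2+o_P(1)(1+w^2)$. The same comparison gives $\hat w=-N_{n,1}/2+o_P(1)\Rightarrow N(0,1/2)$, and (ii) follows as before. ∎

## S-9. Proof of Theorem 3

The hypothesis implies $I_\infty=\infty$ almost surely. Fix $v$, and let $\theta_n$ have coordinates $\delta=0$ and $v$. By (S.22), $Q_{\theta_n}$ is contiguous to $Q_{\theta_0}$. By Lemma S-6 and (S.9), we have $J(v)/r_T^2\to1$ and $(S(v)-S)/r_T\to0$ in $Q_{\theta_0}$-probability, and hence in $Q_{\theta_n}$-probability.

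Under $Q_{\theta_n}$, the variable $S(v)$ is a sum of independent standard normal variables with predictable coefficients, whose squares add up to $J(v)$. Stop the sum just before these squares exceed $2r_T^2$. The stopped quantities satisfy
$$E\exp\{\mathrm itS(v)/r_T+t^2J(v)/(2r_T^2)\}=1 .$$
It follows that $S/r_T\Rightarrow N(0,1)$ under $Q_{\theta_n}$, for every $v$.

Let $(S_\infty,N)$ be a subsequential limit of $(S/r_T,N_n)$ under $Q_{\theta_0}$. Le Cam's third lemma gives
$$E\exp\{\mathrm itS_\infty+v^\top N-\tfrac12v^\top\mathcal Jv\}=e^{-t^2/2}\qquad\text{for all }t,v .$$
So $S_\infty$ is standard normal and independent of $N$. The joint limit now follows from (S.9) and (S.24).

Next let $\theta_n$ have coordinates $\delta=w/r_T$ and $v$. By (S.1), (S.13) and (S.22),
$$\log\frac{dQ_{\theta_n}}{dQ_{\theta_0}}=w\frac S{r_T}+v^\top N_n-\tfrac12w^2-\tfrac12v^\top\mathcal Jv+o_P(1).$$
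The bound (S.9) holds uniformly near $\theta_0$. Applied at $\theta_0$ and at $\theta_n$, it shows that $\log(dP_{\theta_n}/dP_{\theta_0})$ has the same expansion, which is LAN. By (S.24), the normalized estimator equals the inverse information times the central sequence, up to $o_P(1)$. Such an estimator is regular and attains the convolution bound (van der Vaart, 1998, Chapter 8). ∎

## S-10. Proof of Theorem 4

*(i)* Under $P$, the process $Y$ solves (2.2) with parameter $\beta_1$ when $\bar W$ is replaced by $\bar W+(\beta_0-\beta_1)\int\mathcal Kb$. Let $E_T=\{|\tilde\beta_T-\beta_0|<|\beta_1-\beta_0|/2\}$, and let $p_T$ be its probability under $(\beta_1,\sigma_0,H_0)$. Then $p_T\to0$. By (S.8), applied to $\bar W$,
$$P\big(E_T,\ (\beta_1-\beta_0)^2I_\infty\le x\big)\le e^{x/2}p_T^{1/2}\to0 .$$
Now let $x\to\infty$.

*(ii)* The data are equivalent to the variables $\int\mathbf 1_i\,e^t(\beta\,dt+dW_t^H)$. On each cell let $g(t)$ be $k_\Delta$ times the signed distance from $t$ to the midpoint of the cell. Choose $k_\Delta\sim12/\Delta^2$ so that $\int\mathbf 1_ie^tg\,dt=\int\mathbf 1_ie^t\,dt$. Increasing $\beta$ by $\delta$ then has the same effect on the data as adding $\delta\int g$ to $W^H$. By the Cameron–Martin theorem, the total variation distance is $\lesssim|\delta|\,\|g\|_*$.

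We have $\|g\|_{L^2}^2\lesssim T\Delta^{-2}$. The primitive of $g$ is bounded and vanishes outside $[0,T]$, so its squared $L^2$ norm is $\lesssim T$. Hölder's inequality in the frequency variable gives
$$\|g\|_*^2\lesssim(T\Delta^{-2})^{1/2+H}\,T^{1/2-H}=T\Delta^{-1-2H}.$$
Since $I_T$ is a constant multiple of $T^{2-2H}$, we obtain $\|g\|_*^2/I_T\lesssim n^{1+2H}/T^2\to0$. ∎

## S-11. Proofs of Theorems 5 and 6

By (S.11) and the positivity of $\pi$ near $\theta_0$, there is a deterministic $K$ such that eventually
$$\int e^{\ell_n(\theta)-\ell_n(\theta_0)}\pi(\theta)\,d\theta\ge n^{-K}.$$
The posterior mass of $\{\ell_n<\ell_n(\theta_0)-(K+1)\log n\}$ is then at most $1/n$. By Lemma S-5, the posterior concentrates on a set of the form $\{|v|^2\le K'x_n\}$, with $K'$ random. This gives posterior consistency for $(\sigma,H)$.

On that set, the conditional posterior density of $\beta$ given $v$ is proportional to
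$$\pi(\theta)\exp\big\{-\tfrac12J(v)\big(\delta-S(v)/J(v)\big)^2\big\}.$$
The prior density is bounded above, and bounded below near $\theta_0$. By (S.19), this conditional law concentrates at $\beta_0$, uniformly in $v$. This proves Theorem 5.

For Theorem 6, the first paragraph allows us to restrict the posterior to $|v|\le n^{1/10}$. Work on $\{I_\infty=\infty\}$, and use the coordinates $w=\sqrt J(\delta-S/J)$ and $v'=v-\mathcal J^{-1}N_n$. The Jacobian is proportional to $\sigma$. By (S.23), the posterior density is proportional to
$$\sigma\pi(\theta)\exp\big\{-\tfrac12w^2-\tfrac12v'^\top\mathcal Jv'+o_P(1)(1+w^2+|v'|^2)\big\}.$$
In probability, the domain exhausts $\mathbb R^3$, and the bounded factor $\sigma\pi(\theta)$ converges to $\pi(\theta_0)$ uniformly on compact sets of $(w,v')$. Dominated convergence gives convergence in total variation to $N(0,\operatorname{diag}(1,\mathcal J^{-1}))$. By (S.24) and $\hat J/J\to1$, we may recentre at $\hat\theta$ and replace $J$ by $\hat J$.

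For known $\sigma$, the same argument applies with the coordinate $\sqrt nL(H-H_0)$ from the end of Section S-8. ∎
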